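# SHARP LIMITS ON THE CONDITIONING OF UNREDUCED KKT SYSTEMS ARISING FROM INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the conditioning of the unreduced $3\times3$ block matrix $K_3$ of Interior Point methods can be improved by diagonal scaling, for convex quadratic programs in standard form with constraints of full row rank. Let $K_2$ be the reduced $2\times2$ block matrix, and let $\kappa^*$ be the infimum of the spectral condition number over all row and column scalings. We prove that $\kappa^*(K_2)\le\kappa^*(K_3)\le\kappa^*(K_2)+2$ at every positive iterate, and that both bounds are sharp.

We then find all possible growth rates for strictly feasible problems without regularization, assuming neither strict complementarity nor nondegeneracy. For feasible iterates in a wide neighborhood of the central path, with duality measure $\mu\to0$, $\kappa^*(K_3)$ is either bounded or of exact order $\mu^{-1/k}$ for a positive integer $k$. We give a formula for $k$ and show that every $k$ occurs.

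**Key words.** convex quadratic programming, interior point methods, eigenvalue bounds, optimal diagonal scaling, degeneracy

## 1. Introduction

Primal-dual Interior Point (IP) methods spend most of their time on linear systems, and these can be written in several equivalent ways. We consider the convex quadratic program and its dual

$$\min_x\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ x\ge0,\tag{1.1}$$

$$\max_{x,y,z}\ b^Ty-\tfrac12x^THx\quad\text{subject to}\quad J^Ty+z-Hx=c,\ z\ge0.\tag{1.2}$$

Throughout, $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $J\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. The Newton step can be computed from an *unreduced* symmetric matrix $K_3$ of order $2n+m$, or from its Schur complement $K_2$, the *reduced* matrix of order $n+m$.

The case for $K_3$ rests on its spectrum. The condition number of $K_2$ may grow like $\mu^{-2}$, where $\mu=x^Tz/n$. That of $K_3$ stays bounded near a strictly complementary solution satisfying the linear independence constraint qualification (LICQ) and a null space condition [3, 7]. Greif, Moulding and Orban [7] derived eigenvalue intervals for $K_3$. Morini, Simoncini and Tani [11] obtained intervals that stay away from zero under these hypotheses, and also analyzed block diagonal preconditioners.

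The matrix $K_3$ is one of many diagonal scalings of the Newton matrix. Two questions therefore decide how far the results of [11] can be taken. How much can the best scaling of $K_3$ gain over the best scaling of $K_2$? And what can it achieve when the hypotheses on the solution fail?

The closest earlier work is by Ghannad, Orban and Saunders [5], who showed that a particular scaling of $K_2$ also has bounded condition number under suitable assumptions. The idea that scaling can substitute for the third block row is thus not new. In [12] the two formulations are related under constraint and augmented preconditioners, and another formulation with bounded spectrum is proposed in [1]. These works treat specific scalings or preconditioners. Optimal scalings of a given matrix have been characterized [2, 6] and can be computed [14], but we know of no earlier sharp answer to either question.

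Our contribution has two parts. First, we show that any pair of intervals enclosing the negative and positive eigenvalues of $K_3$ also encloses those of an explicit diagonal scaling of $K_2$. Conversely, any positive definite block diagonal preconditioner for $K_2$ extends to $K_3$, with the condition number increased by at most the *additive* constant 2. A linear program with four variables shows that 2 is optimal. Second, for strictly feasible problems and feasible iterates near the central path, we prove that the possible orders of the optimally scaled condition number are exactly

$$\mu^{-1},\quad\mu^{-1/2},\quad\mu^{-1/3},\quad\dots,\quad\text{and}\quad1 .$$

The lower bounds hold even if the scaling is chosen afresh at each iteration.

Section 2 collects the tools. Section 3 compares the two formulations and Section 4 classifies the growth rates. Each of these two sections ends with exact examples showing sharpness. Section 5 concludes.

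**Notation.** We write $\kappa(M)$ for the condition number in the 2-norm, $\Lambda(M)$ for the spectrum and $M^+$ for the Moore–Penrose inverse. Absolute values are taken entrywise, $\preceq$ is the semidefinite order, and SPD means symmetric positive definite. The vector of ones is $\mathbf 1$, and $(u,v)$ is a stacked column vector. For nonsingular $M$ let

$$\kappa^*(M)=\inf\{\kappa(E_1ME_2):\ E_1,E_2\text{ diagonal and nonsingular}\}.$$

For symmetric $M$ and SPD $P$ let $\kappa(M;P)=\kappa(P^{-1/2}MP^{-1/2})$. This is the ratio of the extreme moduli of the eigenvalues of $P^{-1}M$. Finally, $\phi\asymp\psi$ means that $\phi/\psi$ lies between two positive constants for all sufficiently small $\mu$.

## 2. Preliminaries

Given $x,z>0$, let $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $D=X^{-1}Z$ and $A=H+D$. We study

$$K_3=\begin{bmatrix}H&J^T&-Z^{1/2}\\J&-C&0\\-Z^{1/2}&0&-X\end{bmatrix},\qquad K_2=\begin{bmatrix}A&J^T\\J&-C\end{bmatrix}.\tag{2.1}$$

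Here $C\succeq0$ is diagonal. The Newton equations for (1.1)–(1.2) have $C=0$, while $C\neq0$ allows for dual regularization. The unsymmetric Newton matrix is diagonally similar to $K_3$ [3]. Hence it has the same $\kappa^*$, as does each of its diagonal symmetrizations.

Block elimination shows that $K_2$ and $K_3$ are nonsingular, with exactly $n$ positive eigenvalues each. We shall often use Sylvester's law of inertia in the following form: for SPD $P$, the number of eigenvalues of $P^{-1}M$ greater than (equal to) $\theta$ is the number of positive (zero) eigenvalues of $M-\theta P$.

The first lemma gathers classical facts. The test in (ii) is the equal modulus criterion of optimal scaling [2, 6].

**Lemma 2.1.** *Let $M$ be nonsingular of order $N$.*

*(i) If $M$ is symmetric, then $\kappa^*(M)$ is the infimum of $\kappa(M;P)$ over diagonal SPD matrices $P$.*

*(ii) If $|p|=|q|\ne0$ and $|Mp|=r|Mq|$, then $\kappa^*(M)\ge r$.*

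*(iii) Let $\chi$ be the largest geometric mean of the entries of $|M||M^{-1}|$ along a cycle. Then $\chi/N\le\kappa^*(M)\le N^2\chi$.*

*Proof.* Signs do not affect singular values, so we may take $E_1,E_2$ positive. For (i), $E_1ME_2$ is similar to $P^{-1}M$ with $P=(E_1E_2)^{-1}$, and the moduli of its eigenvalues lie between its extreme singular values. Thus $\kappa(M;P)\le\kappa(E_1ME_2)$.

For (ii), the vectors $E_2^{-1}p$ and $E_2^{-1}q$ have equal norms, and the norms of their images under $E_1ME_2$ have ratio $r$.

For (iii), Bauer's theorem [2, 15] states that the infimum of the $\infty$-norm condition number of $E_1ME_2$ is the spectral radius $\rho$ of $|M||M^{-1}|$. Hence $\rho/N\le\kappa^*(M)\le N\rho$. The spectral radius and largest cycle mean of a nonnegative matrix satisfy $\chi\le\rho\le N\chi$ [4]. □

The proof of the next lemma is given in the Appendix.

**Lemma 2.2.** *Let $K_2'$ be obtained from $K_2$ by replacing $A$ with a symmetric $A'$ such that $\eta^{-1}A\preceq A'\preceq\eta A$, where $\eta\ge1$. Then $\eta^{-2}\kappa^*(K_2)\le\kappa^*(K_2')\le\eta^2\kappa^*(K_2)$.*

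## 3. Spectral comparison of the two formulations

In this section $x$ and $z$ are arbitrary positive vectors. We first transfer spectral information from $K_3$ to $K_2$.

**Theorem 3.1.** *Let $P=\operatorname{diag}(P_1,P_2,P_3)$ be SPD and partitioned as $K_3$, with $P_3$ diagonal. Suppose that*

$$\Lambda(P^{-1}K_3)\subseteq[\theta_1,\theta_2]\cup[\theta_3,\theta_4],\qquad\theta_2<0<\theta_3 .$$

*For $t\ge0$ define $Q_t=\operatorname{diag}\big(P_1+DP_3(X+tP_3)^{-1},\,P_2\big)$. Then, for every $t>0$,*

$$\Lambda(Q_t^{-1}K_2)\subseteq[\theta_1,\theta_2]\cup\big[\min\{\theta_3,t\},\,\max\{\theta_4,t\}\big].$$

*In particular, $\kappa(K_2;Q_t)\le\kappa(K_3;P)$ whenever $t$ lies between the extreme moduli of the eigenvalues of $P^{-1}K_3$.*

*Proof.* For $\theta\ge0$ we have $Z(X+\theta P_3)^{-1}=D-\theta DP_3(X+\theta P_3)^{-1}$. Eliminating the third block therefore shows that

$$K_3-\theta P\quad\text{is congruent to}\quad\operatorname{diag}\big(K_2-\theta Q_\theta,\ -(X+\theta P_3)\big).\tag{3.1}$$

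Note that $Q_\theta$ is nonincreasing in $\theta$.

Let $\alpha=\min\{\theta_3,t\}$. The matrix $K_3-\alpha P$ has $n$ nonnegative eigenvalues, and by (3.1) so does $K_2-\alpha Q_\alpha$. Since $K_2-\alpha Q_t\succeq K_2-\alpha Q_\alpha$, all $n$ positive eigenvalues of $Q_t^{-1}K_2$ are at least $\alpha$. With $\beta=\max\{\theta_4,t\}$, (3.1) gives $K_2-\beta Q_t\preceq K_2-\beta Q_\beta\preceq0$, so they are at most $\beta$.

We turn to the negative eigenvalues. The leading principal submatrix of order $n+m$ of $K_3-\theta_1P$ is positive semidefinite, and $K_2-\theta_1Q_t$ is this submatrix plus a nonnegative diagonal matrix. Hence no eigenvalue of $Q_t^{-1}K_2$ is below $\theta_1$.

Finally, let $V(u,v)=(u,v,-X^{-1}Z^{1/2}u)$. Then $V^TK_3V=K_2$ and $V^TPV=Q_0$. Since $\theta_2<0$,

$$K_2-\theta_2Q_t\ \preceq\ K_2-\theta_2Q_0=V^T(K_3-\theta_2P)V .$$

The matrix $K_3-\theta_2P$ has exactly $n$ positive eigenvalues, so the left side has at most $n$. Thus only the $n$ positive eigenvalues of $Q_t^{-1}K_2$ exceed $\theta_2$. □

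With $P=I$ and $t\in[\theta_3,\theta_4]$, the intervals of [7, 11], and any refinement of them, hold unchanged for a diagonal scaling of $K_2$. The theorem also covers the augmented preconditioners of [11, Section 4] with the first block ordering and a diagonal weight matrix.

No spectral information is needed to match the condition number, because the norm of any column of $K_3$ lies between its extreme singular values. For $C=0$ we may thus fix $t$ as the norm of any row of $J$. At every iterate,

$$\kappa(K_3)\ \ge\ \kappa\Big(K_2;\ \operatorname{diag}\big(I+ZX^{-1}(X+tI)^{-1},\,I\big)\Big).$$

We now go in the opposite direction.

**Theorem 3.2.** *Let $Q=\operatorname{diag}(P_1,P_2)$ be SPD and partitioned as $K_2$. Suppose that the eigenvalues of $Q^{-1}K_2$ have moduli in $[\alpha,\beta]$, with $\alpha>0$. Let*

$$P=\operatorname{diag}\Big(P_1,\ P_2+\frac2\beta C,\ \frac2\beta X\Big).$$

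*Then the eigenvalues of $P^{-1}K_3$ have moduli in $\big[\alpha\beta/(\beta+2\alpha),\ \beta\big]$. In particular, $\kappa(K_3;P)\le\beta/\alpha+2$.*

*Proof.* Multiplying $Q$ and $P$ by $\beta/2$, we may assume that $\beta=2$. Then $P=\operatorname{diag}(P_1,P_2+C,X)$, and the interval to be established is $[\sigma,2]$, with $\sigma=\alpha/(1+\alpha)<1$.

For $\theta\ne-1$, the matrix $K_3-\theta P$ is congruent to $\operatorname{diag}(T(\theta),-(1+\theta)X)$, where

$$T(\theta)=\begin{bmatrix}H+(1+\theta)^{-1}D-\theta P_1&J^T\\J&-(1+\theta)C-\theta P_2\end{bmatrix}.$$

Since $T(2)\preceq K_2-2Q\preceq0$, all eigenvalues of $P^{-1}K_3$ are at most 2. Next,

$$T(-2)=\begin{bmatrix}H-D+2P_1&J^T\\J&C+2P_2\end{bmatrix}\succeq\begin{bmatrix}2P_1-A&J^T\\J&C+2P_2\end{bmatrix}.$$

The last matrix is congruent to $2Q-K_2\succeq0$ through $\operatorname{diag}(I,-I)$. At $\theta=-2$ the eliminated block is $X\succ0$. Hence all eigenvalues are at least $-2$.

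For $\theta>-1$, congruence with $\operatorname{diag}\big((1+\theta)^{1/2}I,(1+\theta)^{-1/2}I\big)$ turns $T(\theta)$ into

$$\widetilde T(\theta)=K_2+\theta\operatorname{diag}(H,0)-\theta\operatorname{diag}\big((1+\theta)P_1,\ (1+\theta)^{-1}P_2\big).$$

The four numbers $\sigma(1\pm\sigma)$ and $\sigma/(1\pm\sigma)$ are at most $\sigma/(1-\sigma)=\alpha$. Therefore

$$\widetilde T(\sigma)\succeq K_2-\alpha Q,\qquad\widetilde T(-\sigma)\preceq K_2+\alpha Q .$$

By hypothesis, $K_2-\alpha Q$ has $n$ nonnegative eigenvalues and $K_2+\alpha Q$ has exactly $n$ positive ones. The eliminated block is negative definite at $\theta=\pm\sigma$. So $P^{-1}K_3$ has at least $n$ eigenvalues in $[\sigma,\infty)$ and at most $n$ in $(-\sigma,\infty)$. It therefore has none in $(-\sigma,\sigma)$. □

Both constructions take diagonal preconditioners to diagonal preconditioners. Lemma 2.1(i) now gives our first main result.

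**Corollary 3.3.** *For all $x,z>0$, the matrices in (2.1) satisfy*

$$\kappa^*(K_2)\ \le\ \kappa^*(K_3)\ \le\ \kappa^*(K_2)+2 .\tag{3.2}$$

### 3.1. Sharpness of the bounds

We take $C=0$. The first example shows that the lower bound in (3.2) cannot be raised.

**Example 1.** Fix $H\succ0$, $J$ and $x$, and let $z\to0$. Let $K_0$ be the limit of $K_2$. By Lemma 2.2, $\kappa^*(K_2)\to\kappa^*(K_0)$. Also $K_3\to\operatorname{diag}(K_0,-X)$, a matrix with the same $\kappa^*$ as $K_0$. As an infimum of continuous functions, $\kappa^*$ is upper semicontinuous. Together with (3.2), this gives $\kappa^*(K_3)-\kappa^*(K_2)\to0$. □

The upper bound is approached along the central path of a single linear program.

**Example 2.** Let $g=(1,1)$, $f=(1,-1)$ and

$$H=0,\qquad J=\begin{bmatrix}gg^T&ff^T\end{bmatrix}=\begin{bmatrix}1&1&1&-1\\1&1&-1&1\end{bmatrix},\qquad b=(2,2),\qquad c=(0,0,1,1).$$

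The central path is $x=(1,1,\mu,\mu)$, $y=-\frac\mu2g$, $z=(\mu,\mu,1,1)$. We claim that

$$\kappa^*(K_2)=\mu^{-1}+1+O(\mu),\qquad\kappa^*(K_3)=\mu^{-1}+3+O(\mu).\tag{3.3}$$

Put $\tau=1/\mu\ge1$ and $E=\operatorname{diag}(\sqrt\tau\,I_2,\ I_2,\ \frac12\sqrt{\tau+1}\,I_2)$. In the basis $g/\sqrt2,\ f/\sqrt2$ of each pair of coordinates, $EK_2E$ splits into the blocks

$$[1],\qquad[\tau],\qquad\begin{bmatrix}1&\sqrt{\tau(\tau+1)}\\\sqrt{\tau(\tau+1)}&0\end{bmatrix},\qquad\begin{bmatrix}\tau&\sqrt{\tau+1}\\\sqrt{\tau+1}&0\end{bmatrix}.$$

Its eigenvalues are $\pm1$, $\pm\tau$ and $\tau+1$. Hence $\kappa^*(K_2)\le\tau+1$.

Scaling the last block row and column of $K_3$ by $-Z^{-1/2}$ gives

$$K=\begin{bmatrix}0&J^T&I\\J&0&0\\I&0&-D^{-1}\end{bmatrix},\qquad D^{-1}=\operatorname{diag}(\tau I_2,\ \tau^{-1}I_2).$$

Let $r>1$ be the unique solution of $\tau=r\big(\frac{r-1}{r+1}\big)^{3/2}$, so that $r=\tau+3+O(1/\tau)$. Set

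$$v=\frac{r^2-1}2,\quad w_1=r+1,\quad w_2=r(r-1),\quad u_1=\frac{r+1}{r-1}\,\tau w_1,\quad u_2=\frac{r-1}{r+1}\,\frac{w_2}\tau .$$

The vectors $p=(u_1,u_2,-v,-w_1,-w_2)\otimes g$ and $q=(u_1,u_2,-v,w_1,w_2)\otimes f$ satisfy $|p|=|q|$, and

$$\begin{aligned}Kp&=(-2v-w_1,\ -w_2,\ 2u_1,\ u_1+\tau w_1,\ u_2+w_2/\tau)\otimes g,\\Kq&=(w_1,\ w_2-2v,\ 2u_2,\ u_1-\tau w_1,\ u_2-w_2/\tau)\otimes f .\end{aligned}$$

In each of the five positions the ratio of the moduli is $r$. In the third position this is the equation defining $r$, and in the others it follows by substitution. Lemma 2.1(ii) gives $\kappa^*(K_3)\ge r$. Thus

$$r\le\kappa^*(K_3)\le\kappa^*(K_2)+2\le\tau+3,$$

which proves (3.3). □

## 4. Optimal conditioning in the late stage of the IP method

From now on $C=0$. We assume that (1.1)–(1.2) has a feasible triple with $x,z>0$. We fix $\gamma\in(0,1]$ and consider iterates in the wide neighborhood

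$$\mathcal N_\gamma=\{(x,y,z)\text{ feasible}:\ x,z>0,\ \ x_iz_i\ge\gamma\mu\ \text{ for all }i\}.$$

The constants hidden in $\asymp$ and $O(\cdot)$ depend only on $\gamma$ and the problem data.

Let $\mathcal I$ be the set of indices $i$ with $\hat x_i>0$ at some primal-dual solution, and $\mathcal A$ the set with $\hat z_i>0$ at some solution. These sets are disjoint. The remaining indices form a set $\mathcal T$, which is empty exactly when a strictly complementary solution exists. The following estimates are of a known type (see, e.g., [10]); a proof is included in the Appendix.

**Lemma 4.1.** *In $\mathcal N_\gamma$ we have $z_i/x_i\asymp\mu$ for $i\in\mathcal I$, $z_i/x_i\asymp1$ for $i\in\mathcal T$, and $z_i/x_i\asymp\mu^{-1}$ for $i\in\mathcal A$.*

Put $\mathcal F=\mathcal I\cup\mathcal T$, and let $J_{\mathcal F}$ and $J_{\mathcal A}$ consist of the corresponding columns of $J$. Let $\bar H$ be the principal submatrix $H_{\mathcal F\mathcal F}$ with 1 added to each diagonal entry indexed by $\mathcal T$. Define

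$$L=\begin{bmatrix}\bar H&J_{\mathcal F}^T\\J_{\mathcal F}&0\end{bmatrix}.$$

Let $\Omega$ be the set of coordinates on which some vector of $\ker L$ is nonzero, and let $\omega$ be its indicator vector. We set

$$k=\min\big\{j\ge1:\ \omega^T\big(|L||L^+|\big)^{j-1}|L|\,\omega>0\big\},\tag{4.1}$$

with $k=\infty$ if there is no such $j$.

**Theorem 4.2.** *Suppose that (1.1)–(1.2) is strictly feasible and $C=0$. Then, uniformly in $\mathcal N_\gamma$ as $\mu\to0$,*

$$\kappa^*(K_3)\asymp\kappa^*(K_2)\asymp\mu^{-1/k},$$

*where $k$ is given by (4.1) and $1/\infty=0$.*

Reading asymptotic orders from a weighted graph is a standard device of max-plus algebra [4, 9]. In general it gives arbitrary rational exponents. Here, symmetry and a parity constraint leave only reciprocals of integers.

*Proof. Step 1: a model matrix.* Order the variables as $(\mathcal F,\mathcal A)$ and put $H'=\operatorname{diag}(H_{\mathcal F\mathcal F},0)$. We have

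$$u^THu\le2u^TH'u+2\|H\|\|u_{\mathcal A}\|^2,$$

and the same holds with $H$ and $H'$ exchanged. By Lemma 4.1, the matrix $A'=\operatorname{diag}(\bar H+\mu I,\ \mu^{-1}I)$ therefore satisfies the hypothesis of Lemma 2.2, with $\eta$ independent of the iterate for small $\mu$.

Scale the rows and columns of $K_2'$ indexed by $\mathcal A$ by $s=\sqrt\mu$, and move them last. Using also (3.2), we obtain $\kappa^*(K_3)\asymp\kappa^*(K_2)\asymp\kappa^*(M)$, where

$$M=\begin{bmatrix}L+s^2\operatorname{diag}(I,0)&sG\\sG^T&I\end{bmatrix},\qquad G=\begin{bmatrix}0\\J_{\mathcal A}\end{bmatrix}.$$

Call the indices of the first block *inner* and the others *outer*. Extend $\omega$ by zero on the outer indices.

*Step 2: the inverse.* With $\Sigma=\operatorname{diag}(I,-J_{\mathcal A}J_{\mathcal A}^T)$ and $Y=(L+s^2\Sigma)^{-1}$,

$$M^{-1}=\begin{bmatrix}Y&-sYG\\-sG^TY&I+s^2G^TYG\end{bmatrix}.\tag{4.2}$$

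Since $\bar H\succeq0$, we have $\ker L=(\ker\bar H\cap\ker J_{\mathcal F})\times\ker J_{\mathcal F}^T$. This space has an orthonormal basis of the form $U=\operatorname{diag}(U_1,U_2)$, and

$$U^T\Sigma U=\operatorname{diag}\big(I,\ -U_2^TJ_{\mathcal A}J_{\mathcal A}^TU_2\big).$$

The second block is negative definite because $J$ has full row rank.

Now invert $L+s^2\Sigma$ blockwise with respect to $\operatorname{range}L\oplus\ker L$. The range block of $Y$ is the inverse of the restriction of $L$, up to $O(s^2)$. The kernel block is $s^{-2}(U^T\Sigma U)^{-1}+O(1)$, and the mixed blocks are $O(1)$. A coordinate vector $e_i$ lies in $\operatorname{range}L$ exactly when $i\notin\Omega$. Hence, with $R=U(U^T\Sigma U)^{-1}U^T$,

$$Y=s^{-2}R+O(1),\qquad Y_{ij}=L^+_{ij}+O(s^2)\quad\text{for }i,j\notin\Omega .\tag{4.3}$$

Here $R_{ij}=0$ unless $i,j\in\Omega$. Moreover $R_{ii}\ne0$ for $i\in\Omega$, because each diagonal block of $U^T\Sigma U$ is definite.

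The entries of $M$ and $M^{-1}$ are rational in $s$. Each entry that is not identically zero has modulus $\asymp s^{-w}$ for an integer $w$, which we call its *weight*. Since $Y$ is rational in $s^2$, (4.2) and (4.3) give the following.

- **(a)** A weight is odd if and only if exactly one of the two indices is outer.
- **(b)** Entries of $M$ have weight at most 0. For inner $i,j$, the entry $M_{ij}$ has weight 0 if and only if $L_{ij}\ne0$.
- **(c)** The entry $(M^{-1})_{ij}$ has weight at most $\omega_i+\omega_j$. It has weight 2 if $i=j\in\Omega$. For inner $i,j\notin\Omega$, it has weight 0 if and only if $L^+_{ij}\ne0$.

*Step 3: walks.* A *walk* is a sequence of indices whose steps use, alternately, nonzero entries of $M$ and of $M^{-1}$. In a closed walk the alternation is cyclic. The weight of a walk is the sum of the weights of its steps, and its *length* is its number of $M$-steps.

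No cancellation occurs in $|M||M^{-1}|$, and closed walks decompose into cycles. Lemma 2.1(iii) thus yields

$$\kappa^*(M)\asymp s^{-\lambda},\qquad\lambda=\max_{\text{closed walks}}\frac{\text{weight}}{\text{length}} .\tag{4.4}$$

Since $\kappa^*\ge1$, we have $\lambda\ge0$. It remains to prove that $\lambda=2/k$.

A *bridge* is a walk from $\Omega$ to $\Omega$ that begins and ends with an $M$-step and has no intermediate index in $\Omega$. It may consist of one step. By (b) and (c), all its steps have weight at most 0. We claim that $k$ is the least length of a bridge of weight 0, and is infinite if there is none.

In a bridge of weight 0 every step has weight 0, so all indices are inner by (a). By (b) and (c), the steps use nonzero entries of $L,L^+,\dots,L$. Its length $j$ therefore satisfies the inequality in (4.1).

Conversely, suppose that $j$ satisfies this inequality. Then some sequence of $2j-1$ steps along nonzero entries of $L,L^+,\dots,L$ leads from $\Omega$ to $\Omega$. Cut it at every visit to $\Omega$, and take the first piece that ends with an $L$-step. This piece also begins with an $L$-step, since its predecessor, if any, ends with an $L^+$-step. By (b) and (c) it is a bridge of weight 0 and length at most $j$. This proves the claim.

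*Step 4: the lower bound.* Let $k<\infty$, and take a bridge from $i$ to $j$ of weight 0 and length $k$. Follow it by the entry $(M^{-1})_{jj}$, then by the same bridge reversed, and then by $(M^{-1})_{ii}$. By symmetry and (c), this closed walk has weight 4 and length $2k$. Hence $\lambda\ge2/k$.

*Step 5: the upper bound.* A closed walk avoiding $\Omega$ has weight at most 0. Cut any other closed walk at every visit to $\Omega$. Each piece has inner endpoints, so its weight is even by (a). By (b) and (c), its weight is at most the number of its two ends at which it uses $M^{-1}$. There are three cases:

- a piece with two such ends has weight at most 2;
- a piece with one such end has weight at most 0, by parity;
- a piece with no such end is a bridge, and has weight 0 or at most $-2$.

At each cut an $M$-step meets an $M^{-1}$-step. The pieces of the first and third kinds are therefore equal in number. It follows that the total weight is at most twice the number of bridges of weight 0 among the pieces. Each of these has length at least $k$, and there are none if $k=\infty$. Thus $\lambda\le2/k$, and (4.4) completes the proof. □

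Under the hypotheses of [11, Theorem 2.1], $L$ is nonsingular, so $\Omega$ is empty and $k=\infty$. Theorem 4.2 gives boundedness whenever $L$ is nonsingular, even if strict complementarity fails. If $H\succ0$, then $\Omega$ contains only indices of the zero block of $L$. In that case $k\ge2$, so $\kappa^*(K_3)=O(\mu^{-1/2})$ even if the LICQ fails.

**Remark 4.3.** The case $k=\infty$ can be recognized without forming $L^+$. It occurs exactly when the rank of $L$ equals its term rank, the largest number of nonzero entries in distinct rows and columns.

To see this, let $\Gamma(S)$ be the set of rows having a nonzero entry in the columns $S$, and let $\mathbb R^S$ be the space of vectors supported on $S$. By the König–Ore formula [13], the order of $L$ minus its term rank equals $\max_S(|S|-|\Gamma(S)|)$. Apply the rank–nullity theorem to $L$ on $\mathbb R^S$. It shows that the two ranks agree if and only if some $S$ satisfies

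$$\ker L\subseteq\mathbb R^S,\qquad L\,\mathbb R^S=\mathbb R^{\Gamma(S)} .\tag{4.5}$$

If (4.5) holds, then $\Omega\subseteq S$, $\Gamma(S)\cap\Omega=\emptyset$ and $L^+\mathbb R^{\Gamma(S)}\subseteq\mathbb R^S$, so $k=\infty$. Conversely, if $k=\infty$, let $S$ be the union of the supports of $(|L^+||L|)^j\omega$ for $j\ge0$. Then $\Omega\subseteq S$ and $\Gamma(S)\cap\Omega=\emptyset$. For $i\in\Gamma(S)$ we get $e_i=LL^+e_i\in L\,\mathbb R^S$, which proves (4.5).

### 4.1. Every rate occurs

The bounded case occurs under the hypotheses of [11]. The remaining rates are all attained by linear programs whose constraint matrices have entries in $\{0,\pm1\}$.

**Example 3.** Fix an integer $\ell\ge1$. Let $N_\ell$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and zeros elsewhere. With $g,f$ as in Example 2, set

$$B=I_\ell\otimes gg^T+N_\ell\otimes ff^T,\qquad J=\begin{bmatrix}B&I&-I\end{bmatrix},\qquad H=0,\qquad b=2\cdot\mathbf 1,\qquad c=(0,\mathbf 1,\mathbf 1).$$

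Here $m=2\ell$ and $n=6\ell$. The triple $x=\mathbf 1$, $y=-\frac12\mathbf 1$, $z=(\mathbf 1,\frac32\mathbf 1,\frac12\mathbf 1)$ is strictly feasible. The triple $\hat x=(\mathbf 1,0,0)$, $\hat y=0$, $\hat z=c$ is a strictly complementary solution. Hence $\mathcal T=\emptyset$, $\bar H=0$ and $J_{\mathcal F}=B$.

The matrix $B/2$ is orthogonally similar to $\operatorname{diag}(I_\ell,N_\ell)$. Therefore $B^+=B^T/4$ and $L^+=L/4$. The kernels of $B$ and $B^T$ are spanned by $e_1\otimes f$ and $e_\ell\otimes f$, respectively.

Group the columns of $B$ into consecutive pairs $\mathsf c_1,\dots,\mathsf c_\ell$, and the rows into pairs $\mathsf r_1,\dots,\mathsf r_\ell$. The nonzero $2\times2$ blocks have no zero entries, and they link the pairs in a path

$$\mathsf c_1-\mathsf r_1-\mathsf c_2-\mathsf r_2-\cdots-\mathsf c_\ell-\mathsf r_\ell .$$

Moreover $\Omega=\mathsf c_1\cup\mathsf r_\ell$. The inequality in (4.1) now reads $\omega^T|L|^{2j-1}\omega>0$. An odd number of steps from $\Omega$ to $\Omega$ must join the two ends of the path, which are $2\ell-1$ steps apart. Thus $k=\ell$, and $\kappa^*(K_3)\asymp\mu^{-1/\ell}$. □

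## 5. Conclusions

Spectral intervals for the unreduced matrix, however much they are refined, also hold for an explicit diagonal scaling of the reduced matrix. After optimal scaling, the condition number of the unreduced matrix exceeds that of the reduced one by an amount between 0 and 2, and neither constant can be improved. For strictly feasible, unregularized problems and feasible iterates near the central path, both are bounded or both grow like $\mu^{-1/k}$, and every positive integer $k$ occurs.

These results concern enclosing intervals and condition numbers. They do not compare eigenvalue clustering, factorization cost or rounding errors, any of which may still favor one formulation on a given problem.

## Appendix

*Proof of Lemma 2.2.* Let $Q=\operatorname{diag}(P_1,P_2)$ be diagonal and SPD. For $\theta>0$ put

$$S_+(\theta)=A+J^T(C+\theta P_2)^{-1}J-\theta P_1,\qquad S_-(\theta)=C+J(A+\theta P_1)^{-1}J^T-\theta P_2 .$$

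Then $K_2-\theta Q$ is congruent to $\operatorname{diag}(S_+(\theta),-C-\theta P_2)$, and $K_2+\theta Q$ is congruent to $\operatorname{diag}(A+\theta P_1,-S_-(\theta))$. By inertia, the eigenvalues of $Q^{-1}K_2$ have moduli in $[\alpha,\beta]$ if and only if $S_\pm(\alpha)\succeq0$ and $S_\pm(\beta)\preceq0$.

Define $S'_\pm$ in the same way from $A'$. Termwise comparison gives

$$S'_\pm(\alpha/\eta)\succeq\eta^{-1}S_\pm(\alpha),\qquad S'_\pm(\eta\beta)\preceq\eta\,S_\pm(\beta).$$

Hence $\kappa(K_2';Q)\le\eta^2\kappa(K_2;Q)$. Lemma 2.1(i) gives the upper bound, and exchanging $A$ and $A'$ gives the lower bound. □

*Proof of Lemma 4.1.* Any two feasible triples satisfy

$$(x-x')^T(z-z')=(x-x')^TH(x-x')\ge0 .$$

Taking $(x',y',z')$ strictly feasible gives $x^Tz'+z^Tx'\le n\mu+x'^Tz'$. Hence $x,z=O(1)$ for $\mu\le1$.

The solution set is nonempty and convex, so it contains a triple with $\hat x_{\mathcal I}>0$ and $\hat z_{\mathcal A}>0$. For every feasible triple, the identity above becomes

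$$x^T\hat z+z^T\hat x+(x-\hat x)^TH(x-\hat x)=n\mu .$$

Thus $x_{\mathcal A},z_{\mathcal I}=O(\mu)$ and $H(x-\hat x)=O(\sqrt\mu)$. The same identity shows that the solutions are exactly the feasible triples with $x_{\mathcal A}=0$, $z_{\mathcal I}=0$ and $Hx=H\hat x$.

By Hoffman's theorem [8], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The iterate is therefore within $O(\sqrt\mu)$ of a solution, so $x_{\mathcal T},z_{\mathcal T}=O(\sqrt\mu)$.

For each $i$, the upper bounds obtained for $x_i$ and $z_i$ have product $O(\mu)$. Since $x_iz_i\ge\gamma\mu$, both give the exact order, and the lemma follows. □
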